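# Iteration Lower Bounds for a Damped Kernel Function Interior Point Algorithm on the Nearest Correlation Matrix Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyghami and Fathi Hafshejani proved that a large-update Interior Point Method (IPM) for convex quadratic semidefinite optimization, built on a trigonometric kernel with parameter $p\ge1$, needs $O(pn^{(2p+1)/(4p)})$ inner iterations per barrier update. We show that this exponent is attained on ordinary nearest correlation matrix problems. Our bounds concern runs started near the central path with a barrier parameter of order $n$. They hold for all step sizes that give sufficient decrease, enlarge the iterates by at most a bounded factor, and stay below a small constant.

Fix $p$ and $k\ge2$. For almost every $k\times k$ table of correlations with a positive eigenvalue, the input formed by $k$ equal groups with these correlations requires $\Omega(n^{(2p+1)/(4p)})$ iterations within a bounded number of updates. For a single positively correlated group, $O(\log^2n)$ iterations suffice. Without block structure we prove the bound $\Omega(\sqrt n)$, uniformly in $p$, for every input with a leading spectral gap of order $n$ and an uneven leading eigenvector. These inputs are stable under perturbations of spectral norm $cn$, and every input is entrywise close to one of them.

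**Keywords:** Convex quadratic semidefinite optimization, Nearest correlation matrix, Kernel function, Lower iteration bound.

**Mathematics subject classification:** 90C22, 90C51.

## 1. Introduction

Call a symmetric $n\times n$ matrix $G$ an *input* if it has unit diagonal and entries in $[-1,1]$. The Nearest Correlation Matrix (NCM) problem [7] for $G$ is

$$(P)\qquad \min\ \tfrac12X\bullet X-G\bullet X\quad\text{s.t.}\quad X_{ii}=1\ \ (1\le i\le n),\quad X\succeq0,$$

and its dual is

$$(D)\qquad \max\ \sum_iy_i-\tfrac12X\bullet X\quad\text{s.t.}\quad \mathrm{Diag}(y)-X+S=-G,\quad S\succeq0 .$$

It is a standard application of Convex Quadratic Semidefinite Optimization (CQSDO), and one of the simplest, since its quadratic operator is the identity.

Peng, Roos and Terlaky [11] improved the complexity of large-update IPMs by replacing the logarithmic barrier with steeper functions. Bai, El Ghami and Roos [2] gave a general analysis of such kernel functions, and Wang and Bai [15] brought the approach to CQSDO. Peyghami and Fathi Hafshejani [12] introduced a trigonometric kernel with a parameter $p\ge1$ and obtained the bound

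$$O\left(pn^{\frac{2p+1}{4p}}\right)\tag{1.1}$$

on the number of inner iterations per update. For $p$ of order $\log n$ this is $O(\sqrt n\log n)$. IPMs for CQSDO are efficient in experiments [14]. One may therefore hope that, with well chosen step sizes, (1.1) is far from the truth on natural NCM data.

The closest earlier lower bounds concern specially constructed linear programs. Todd and Ye [13] proved a bound of order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi and Terlaky [5] bent the central path of a Klee–Minty cube by repeating redundant constraints. With that technique, Mut and Terlaky [10] showed that a predictor-corrector method can need $n^{1/2-\kappa}$ iterations, for any $\kappa>0$, to reduce the barrier parameter by a constant factor. Allamigeon et al. [1] obtained exponential bounds on programs with very large coefficients. For semidefinite problems, Kakihara, Ohara and Tsuchiya [8] related iteration counts to a curvature integral. We know of no earlier lower bound for IPMs on the NCM problem.

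In this paper, we show that ordinary NCM inputs already attain the exponent in (1.1). We allow every step size rule that satisfies the three damping conditions (S1)–(S3) of Section 4, even one that looks ahead, and we start near the central path. If $G$ has a leading spectral gap of order $n$ and an uneven leading eigenvector, then the first $O(1)$ updates take $\Omega(\sqrt n)$ iterations, whatever $p$ is. If moreover the variables fall into $k$ sectors with constant correlations, as in block equicorrelation models [6], then for fixed $p$ they take $\Omega((n/k)^{(2p+1)/(4p)})$ iterations.

The reason is the following. When the barrier parameter falls below the largest eigenvalue of $G$, the central matrix $X$ acquires an eigenvalue of order $n$. The diagonal constraints then turn its eigenvector through a fixed angle. They play the role of the repeated constraints in [5]. A damped step can turn this vector by only $O(n^{-1/2})$. In a sector model, turning also lowers $k$ eigenvalues of the scaled iterate, and the kernel restores them at a limited rate. This accounts for the further factor $n^{1/(4p)}$.

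Section 2 contains two matrix lemmas. Section 3 describes the inputs and their central paths, and Section 4 describes the algorithm. We estimate the progress of a step in Section 5 and prove the lower bounds in Section 6. Examples and conclusions follow in Sections 7 and 8.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the usual vector norms. The identity matrix is $E$, the all-ones vector is $\mathbf 1$, and $f^3$ is the entrywise cube of a vector $f$. Eigenvalues are in non-increasing order. A vector written $O(t)$ has Euclidean norm $O(t)$. Unless stated otherwise, constants depend only on the parameters $\gamma,\eta,K$ introduced below, and $n$ is large in terms of these parameters.

## 2. Preliminaries

A *pair* is a strictly feasible $(X,S)$ for (P) and (D). Thus

$$S=X-G+U,\qquad U=\mathrm{Diag}(u),\qquad u_i=S_{ii}.$$

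We have $|X_{ij}|\le1$, and $|S_{ij}|\le2$ for $i\ne j$. Any two pairs satisfy

$$(X-X')\bullet(S-S')=\|X-X'\|^2.\tag{2.1}$$

The $\mu$-center $(X(\mu),S(\mu))$ is the unique pair with $XS=\mu E$. For any pair, put

$$\omega_j=\sqrt{\lambda_j(XS)},\qquad \nu=\frac{X\bullet S}{n},\qquad \sigma=\Big(\sum_j(\omega_j/\sqrt\nu-1)^2\Big)^{1/2}.$$

Note that $\omega_1\le(1+\sigma)\sqrt\nu$.

**Lemma 2.1.** *Every pair has the following properties.*

i) $\|X-X(\nu)\|\le\sigma\sqrt\nu$.

ii) *For $0<\kappa<1$, at most $\sigma^2/\kappa^2$ indices satisfy $u_i\le(1-\kappa)^2\nu$.*

*Proof.* The sum of the $\omega_j$ is the trace norm of $S^{1/2}X^{1/2}$. By the Cauchy–Schwarz inequality, for all $Z\succ0$,

$$\sum_j\omega_j\le\sqrt{(S\bullet Z)(X\bullet Z^{-1})}.\tag{2.2}$$

For $Z=X(\nu)$, relations (2.1) and (2.2) give

$$\|X-Z\|^2=\sum_j\omega_j^2+n\nu-S\bullet Z-\nu X\bullet Z^{-1}\le\sum_j(\omega_j-\sqrt\nu)^2 ,$$

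which is (i).

Let $J$ be the set of indices in (ii). Apply the min-max principle to $z^TXz/z^TS^{-1}z$, and use $(S^{-1})_{JJ}\succeq(S_{JJ})^{-1}$. It shows that the $j$th smallest eigenvalue of $XS$ is at most the $j$th smallest eigenvalue of $X_{JJ}S_{JJ}$. Now apply (2.2) to these submatrices with $Z=E$. The $|J|$ smallest numbers $\omega_j$ have sum at most $|J|(1-\kappa)\sqrt\nu$. Hence $\sigma^2\ge\kappa^2|J|$. □

**Lemma 2.2.** *Let $M,H$ be symmetric with $M\pm H\succ0$, and let $w_j=\sqrt{\lambda_j((M+H)(M-H))}$. Then:*

i) $w_j\le\lambda_j(M)$ *for all $j$, and* $\sum_jw_j^2=\|M\|^2-\|H\|^2$.

ii) $\sum_jw_j^3\le \mathrm{Tr}\,M^3-\frac18\mathrm{Tr}(MH^2)$.

*Proof.* The first assertion is the inequality $2\sqrt{\lambda_j(AB)}\le\lambda_j(A+B)$ for $A,B\succ0$, due to Bhatia and Kittaneh [4]. The second follows by expanding the trace.

By a theorem of Ky Fan [3, Proposition III.5.3], the real parts of the eigenvalues of a matrix are majorized by the eigenvalues of its symmetric part. Here that part is $M^2-H^2$. Since $f(t)=\max\{t,0\}^{3/2}$ is convex and non-decreasing,

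$$\sum_jw_j^3\le \mathrm{Tr}f(M^2-H^2)\le \mathrm{Tr}f(M^2-\tfrac14H^2)\le \mathrm{Tr}|M^2-\tfrac14H^2|^{3/2}.$$

The Clarkson–McCarthy inequality [9] states that

$$\mathrm{Tr}|A+B|^{3/2}+\mathrm{Tr}|A-B|^{3/2}\le2\mathrm{Tr}|A|^{3/2}+2\mathrm{Tr}|B|^{3/2}.$$

Convexity of $\mathrm{Tr}f$ gives $\mathrm{Tr}(M^2+\frac14H^2)^{3/2}\ge \mathrm{Tr}\,M^3+\frac38\mathrm{Tr}(MH^2)$. Consequently,

$$\sum_jw_j^3\le \mathrm{Tr}\,M^3-\tfrac38\mathrm{Tr}(MH^2)+\tfrac14\mathrm{Tr}|H|^3 .$$

In an eigenbasis of $H$ we have $|H_{ii}|\le M_{ii}$. Thus $\mathrm{Tr}|H|^3\le \mathrm{Tr}(MH^2)$, and (ii) follows. □

## 3. The Class of Inputs and Its Properties

The *spread* of a unit vector $f\in\mathbb R^n$ is

$$\mathrm{sp}(f)=n\,\|(E-ff^T)f^3\| .$$

It is the standard deviation of $nf_i^2$ when $i$ is drawn with probability $f_i^2$. It vanishes exactly when the nonzero entries of $f$ have equal moduli.

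**Definition 3.1.** *For $\gamma,\eta\in(0,1]$, let $\mathcal G(\gamma,\eta)$ consist of the symmetric matrices $G$ with entries in $[-1,1]$ such that*

$$\lambda_1(G)-\max\{\lambda_2(G),0\}\ge\gamma n,\qquad \mathrm{sp}(\phi)\ge\eta,$$

*where $\phi$ is a unit eigenvector for $\lambda:=\lambda_1(G)$.*

The gap condition and $G\phi=\lambda\phi$ imply

$$\gamma n\le\lambda\le n,\qquad \|\phi\|_\infty\le\frac1{\gamma\sqrt n},\qquad \gamma n\,\Pi\preceq\lambda E-G\preceq2n\,\Pi,\tag{3.1}$$

where $\Pi=E-\phi\phi^T$. The next two lemmas show that the conditions are stable and can be met near every input, with constants independent of $n$.

**Lemma 3.1.** *There is $\rho=\rho(\gamma,\eta)>0$ with the following property. If $G\in\mathcal G(\gamma,\eta)$, and $G'$ is symmetric with entries in $[-1,1]$ and $\|G'-G\|_{op}\le\rho n$, then $G'\in\mathcal G(\gamma/2,\eta/2)$.*

*Proof.* The gap condition follows from Weyl's inequality. The leading eigenvector $\phi'$ of $G'$ satisfies $\|(\lambda E-G)\phi'\|\le2\rho n$. By (3.1), $\phi'=\phi+O(\rho)$ for a suitable sign. Both vectors have entries $O(n^{-1/2})$, so $n\phi'^3=n\phi^3+O(\rho)$ and $n\phi^3=O(1)$. Their spreads therefore differ by $O(\rho)$. □

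**Lemma 3.2.** *For every $\rho>0$ there are $\gamma,\eta>0$ such that, for large $n$, every input differs by at most $\rho$ in each entry from an input in $\mathcal G(\gamma,\eta)$.*

*Proof.* Let $(\lambda,\phi)$ be a leading eigenpair of the input $G$, so that $\lambda\ge1$. Fix a small $\kappa>0$. We first choose a unit vector $f$ with a small residual $g=Gf-\lambda f$.

Suppose that $\lambda\le\kappa n$. Normalize a vector with $\lfloor n/2\rfloor$ entries $\pm1$ and the other entries $\pm2$. By Hoeffding's inequality, the signs can be chosen so that $\|Gf\|_\infty\le\kappa\sqrt n$. Then

$$\mathrm{sp}(f)\ge\tfrac13,\qquad\|f\|_\infty\le2/\sqrt n,\qquad \|g\|_\infty\le3\kappa\sqrt n .$$

Suppose that $\lambda>\kappa n$, so that $\|\phi\|_\infty\le1/(\kappa\sqrt n)$. Let $I$ index the entries of $\phi$ of largest modulus, with $\sum_I\phi_i^2\in[0.4,0.6]$. Multiply these entries by $1+\kappa^4$ and normalize. Under the probabilities $f_i^2$, the conditional mean of $nf_i^2$ on $I$ is at least $1$, and at least $(1+\kappa^4)^2$ times the conditional mean off $I$. The two means thus differ by at least $\kappa^4$. Since $|f_i-\phi_i|\le\kappa^4|\phi_i|$, we obtain

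$$\mathrm{sp}(f)\ge\kappa^4/3,\qquad\|f\|_\infty\le2/(\kappa\sqrt n),\qquad \|g\|_\infty\le2\kappa^3\sqrt n .$$

In either case, put

$$G'=(E-ff^T)G(E-ff^T)+(\lambda+\kappa^3n)ff^T=G-fg^T-gf^T+(f^Tg+\kappa^3n)ff^T .$$

Its leading eigenvector is $f$, its gap is at least $\kappa^3n$, and its entries differ from those of $G$ by at most $28\kappa$. Divide $G'$ by $1+28\kappa$ and reset the diagonal to $1$. The last change has spectral norm at most $2$, so Lemma 3.1 applies. It remains to take $\kappa\le\rho/56$. □

From here through Section 6, $G$ is an input in $\mathcal G(\gamma,\eta)$. We track the leading direction of $X$ by the vector

$$a(X)=\frac{X\phi}{\phi^TX\phi}.$$

**Lemma 3.3.** *There are constants $0<t_1<t_2\le\gamma/4$ and $c_1>0$ such that, with $\nu_i=\lambda-t_in$,*

$$\phi^TX(\nu)\phi\ge c_1n\quad(\nu_2\le\nu\le\nu_1),\qquad \|a(X(\nu_1))-a(X(\nu_2))\|\ge c_1 .$$

*Proof.* Let $\nu=\lambda-tn$, where $t\ge n^{-1/4}$ and $t$ is below a small constant that is at most $\gamma/4$. Put $X=X(\nu)$. Then $u_i=\nu(X^{-1})_{ii}\ge\nu$, so

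$$X-\nu X^{-1}=G-U\preceq G-\nu E .$$

Let $(x,h)$ be the leading eigenpair of $X$, and put $\zeta=x-\nu/x$. Comparing first eigenvalues gives $\zeta\le tn$, whence $x\le2tn$. Comparing second eigenvalues gives $\nu/\lambda_2(X)\ge3\gamma n/4$. Therefore

$$X=xhh^T+Y,\qquad \|Y\|_{op}=O(1).$$

From $X\bullet S=n\nu$ we get $\sum_i(u_i-\nu)\le X\bullet G\le n(x+O(\sqrt n))$. By (3.1),

$$x\ge\zeta\ge\phi^T(G-U)\phi\ge tn-\gamma^{-2}(x+O(\sqrt n)).$$

Thus $x\ge\gamma^2tn/3$ and $\zeta\ge0$. The equation $(u_i+\zeta)h_i=(Gh)_i$ now gives $\|h\|_\infty=O(n^{-1/2})$, so $xh_i^2=O(t)$.

Consider the diagonal of the identity $YS=\nu(E-hh^T)$. The columns of $X-G$ have norm at most $2\sqrt n$, so $(1-xh_i^2)u_i=\nu+O(\sqrt n)$. Hence $u_i=\nu+\nu xh_i^2+O(t^2n)$, and

$$(\lambda E-G)h=(tn-\zeta)h-\nu xh^3+O(t^2n).\tag{3.2}$$

The right side is $O(tn)$. By (3.1), we may choose the sign of $h$ so that $h=\phi+O(t)$, and then $h^3=\phi^3+O(t/n)$. Applying $\Pi$ to (3.2) yields

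$$(\lambda E-G)\Pi h=-\nu x\,\Pi\phi^3+O(t^2n).$$

The main term has norm at least $\gamma^3\eta tn/4$. Also $\phi^TX\phi=x(1+O(t^2))$ and $a(X)-\phi=\Pi h+O(t^2)$. It follows that

$$\tfrac18\gamma^3\eta t-O(t^2)\le\|a(X)-\phi\|\le O(t).$$

Choose first $t_2$, and then $t_1/t_2$, sufficiently small. □

## 4. The Primal-dual IPM and Its Admissible Steps

For $p\ge1$, the kernel function of [12] is

$$\psi(t)=\frac{t^2-1}2-\int_1^t\frac4{(1+x)^2}\tan^{2p}\Big(\frac\pi{2+2x}\Big)dx .$$

It satisfies $\psi(1)=\psi'(1)=0$ and $\psi'(t)\le t$. By [12, Lemmas 3.2–3.4], the functions $\psi'(t)$ and $t\psi'(t)$ increase, $\psi''$ decreases, and

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2,\qquad \psi(\beta t)\le\psi(t)+\tfrac12(\beta^2-1)t^2\quad(\beta\ge1).\tag{4.1}$$

Given a pair and $\mu>0$, let $D\succ0$ solve $D^2SD^2=X$, and put

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$

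The eigenvalues of $V$ are $v_j=\omega_j/\sqrt\mu$. Set $\Psi(V)=\sum_j\psi(v_j)$ and $\delta=\frac12\|\psi'(V)\|$. The search direction is the unique solution of

$$\mathrm{diag}(\Delta X)=0,\qquad \Delta S-\Delta X\text{ is diagonal},\qquad D_X+D_S=-\psi'(V).\tag{4.2}$$

**Algorithm 1** ([12]). Start from a pair with $\mu=\mu^0$ and $\Psi(V)\le\tau$. While $n\mu>\epsilon$, perform an outer iteration:

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi(V)>\tau$, solve (4.2), choose $\alpha>0$, and move to the pair $(X+\alpha\Delta X,S+\alpha\Delta S)$.

Fix any constant $K\ge2$. We consider the large-update parameters

$$\frac1K\le\theta\le1-\frac1K,\qquad \frac nK\le\tau\le Kn,\qquad n\le\mu^0\le Kn,\qquad \epsilon\le\frac{\gamma n^2}{12K},\tag{4.3}$$

and a starting pair with

$$X\bullet S=n\mu^0,\qquad\|V-E\|\le K.\tag{4.4}$$

The $\mu^0$-center is such a pair. For fixed $p$ and $\mu^0\ge2n$, so is $X=E$, $S=(\mu^0+1)E-G$.

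Let $V_+$ be the scaled matrix after a step. We call the step *admissible* if

- **(S1)** $\Psi(V_+)\le\Psi(V)-\alpha\delta^2/K$;
- **(S2)** $-\alpha\psi'(V)\preceq KV$;
- **(S3)** $\alpha\le\alpha_0$.

Here $\alpha_0=\alpha_0(\gamma,\eta,K)\in(0,1]$ is a constant chosen in Lemma 5.3. Condition (S1) is an Armijo condition. Condition (S2) holds whenever the step enlarges neither $X$ nor $S$ by more than the factor $1+K/2$ in the semidefinite order.

The default step of [12] is $\tilde\alpha=1/\psi''(t_\delta)$, where $-\psi'(t_\delta)=4\delta$. It satisfies (S1) by [12, Lemma 5.5]. Since $t_\delta\le\min\{1,v_n\}$ and $-\psi'(t)\le t\psi''(t)$, it satisfies (S2), and $\tilde\alpha\le1/(4\delta)=O(n^{-1/2})$. So it is admissible. Admissible steps can be much longer, as Proposition 7.1 will show.

For a step of size $\alpha$, put

$$M=V-\tfrac\alpha2\psi'(V),\qquad H=\tfrac\alpha2(D_X-D_S).$$

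Then $V+\alpha D_X=M+H$ and $V+\alpha D_S=M-H$. The eigenvalues of $V_+$ are therefore the numbers $w_j$ of Lemma 2.2. By (2.1),

$$\|H\|^2+\|\alpha\Delta X\|^2/\mu=\alpha^2\delta^2.\tag{4.5}$$

The *initial phase* consists of the outer iterations up to and including the first one with $\mu\le\gamma n/(12K)$. By (4.3), the algorithm does not stop earlier. This phase has $O(1)$ outer iterations, and $\mu=\Theta(n)$ throughout. Let $N$ be its number of steps, which we may assume finite. The steps trace a polygonal path of pairs.

**Lemma 4.1.** *Suppose that (4.3) and (4.4) hold and that the steps are admissible. With constants independent of $p$ and $\alpha_0$, the initial phase has the following properties.*

i) $\sum\alpha\delta^2=O(n)$, $\ \sum\alpha=O(1)$ *and* $\sum\|\alpha\Delta X\|=O(n)$.

ii) *Along the path, $\omega_1=O(\sqrt n)$ and $v_1=O(1)$.*

iii) *At every point of the path with $\nu\ge\gamma n/2$, we have $\sigma^2=O(1+\alpha_0n)$.*

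iv) *The path starts with $\nu\ge\lambda$ and ends with $\nu\le\lambda/2$.*

*Proof.* If $\Psi\le\tau$, then (4.1) gives $\|V\|^2\le6Kn$, that is, $\nu\le6K\mu$. Together with (4.4), this proves (iv). It also shows, by (4.1), that $\Psi=O(n)$ after each update. The first bound in (i) now follows from (S1). The other two follow from $\delta^2\ge\tau/2$ and (4.5).

By Lemma 2.2(i) and (S2), the largest scaled eigenvalue at any point of a step is at most $\max\{v_1,1+K/2\}$. Hence $\omega_1\le(1+K)\sqrt{\mu^0}$ throughout, which proves (ii).

For $y\in\mathbb R^n$, let $\mathcal E(y)=\min_c\sum_j(y_j-c)^2$. For a step, put $y_j=v_j^2-\alpha v_j\psi'(v_j)$. The sequences $v_j^2$ and $v_j\psi'(v_j)$ are similarly ordered, so their covariance is nonnegative. By (ii),

$$\mathcal E(y)\le\mathcal E(v^2)+O(\alpha^2\delta^2).$$

The eigenvalues of $M^2$ are $y_j+\frac14\alpha^2\psi'(v_j)^2$. By Lemma 2.2(i) and (4.5), a rearrangement of $w^2$ is within $\ell_1$-distance $2\alpha^2\delta^2$ of $y$. All these numbers are $O(1)$, because $0\prec M\preceq(1+K/2)V$. Therefore

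$$\mathcal E(w^2)\le\mathcal E(v^2)+O(\alpha^2\delta^2),$$

and the same holds for any part of the step.

Initially $\mathcal E(v^2)=O(1)$, and each update multiplies it by $(1-\theta)^{-2}$. By (i) and (S3), $\mathcal E(v^2)=O(1+\alpha_0n)$ along the path. Finally, $\sigma^2\le\sum_j(\mu v_j^2/\nu-1)^2=(\mu/\nu)^2\mathcal E(v^2)$, which gives (iii). □

## 5. An Estimate for the Progress of a Step

Some eigenvalues of $XS$ may become very small during the run. The next lemma handles this by measuring the motion of $a(X)$ in the $\ell_1$-norm.

**Lemma 5.1.** *For a pair with $\nu\ge\lambda-\gamma n/4$ and every $d\perp\phi$,*

$$\|d\|_1=O\big(\|S^{1/2}d\|+\sigma\|d\|\big).$$

*Proof.* Let $J=\{i:u_i<\lambda-\gamma n/2\}$. On $J$ we have $u_i/\nu\le1-\gamma/4$, so $|J|=O(\sigma^2)$ by Lemma 2.1(ii). Write $d=d'+d''$, with $d''$ supported on $J$ and $d'$ off $J$. Since $S\succeq U-G$ and $\phi^Td'=-\phi^Td''$, (3.1) gives

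$$d'^TSd'\ge\tfrac12\gamma n\|d'\|^2-\gamma n(\phi^Td')^2\ge\tfrac12\gamma\|d'\|_1^2-\gamma^{-1}\|d''\|_1^2 .$$

The off-diagonal entries of $S$ have modulus at most $2$, so

$$d^TSd\ge d'^TSd'-4\|d'\|_1\|d''\|_1 .$$

Hence $\|d\|_1=O(\|S^{1/2}d\|+\|d''\|_1)$. Now use $\|d''\|_1\le\sqrt{|J|}\,\|d\|$. □

**Lemma 5.2.** *There is a constant $c_2>0$ such that every polygonal path of pairs from $\nu\ge\lambda$ to $\nu\le\lambda/2$ has a subpath on which $\lambda/2\le\nu\le\lambda$ and*

$$\frac1n\int\min\big\{\|S^{1/2}\dot X\phi\|,\ \sqrt n\|\dot X\|\big\}+(1+\bar\sigma)\Big(1+\frac1n\int\|\dot X\|\Big)\ge c_2\sqrt n .\tag{5.1}$$

*Here $\bar\sigma$ is the maximum of $\sigma$ on the subpath.*

*Proof.* Take a subpath from $\nu=\nu_1$ to $\nu=\nu_2$ on which $\nu\in[\nu_2,\nu_1]$. Let $\kappa$ be a small constant. If $\bar\sigma\ge\kappa\sqrt n$, there is nothing to prove.

Otherwise, Lemma 2.1(i) gives $\|X-X(\nu)\|\le\kappa n$. By Lemma 3.3, $\phi^TX\phi\ge c_1n/2$ on the subpath, and the values of $a=a(X)$ at its ends are at Euclidean distance at least $c_1/2$. Since $X_{ii}=1$, the Cauchy–Schwarz inequality gives

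$$\|a\|_\infty\le(\phi^TX\phi)^{-1/2}=O(n^{-1/2}).$$

Using $\|d\|^2\le\|d\|_1\|d\|_\infty$ for the difference $d$ of the end values, we obtain $\int\|\dot a\|_1=\Omega(\sqrt n)$.

On the other hand,

$$\dot a=\frac{\dot X\phi-(\phi^T\dot X\phi)\,a}{\phi^TX\phi}.$$

This vector is orthogonal to $\phi$, and $\|\dot a\|=O(\|\dot X\|/n)$. In particular $\|\dot a\|_1=O(\|\dot X\|/\sqrt n)$. Moreover $\|S^{1/2}a\|\le\omega_1(\phi^TX\phi)^{-1/2}=O(1+\sigma)$, so Lemma 5.1 gives

$$\|\dot a\|_1=O\Big(\frac{\|S^{1/2}\dot X\phi\|+(1+\sigma)\|\dot X\|}n\Big).$$

Integrating the smaller of the two bounds proves (5.1). □

Parametrize a segment of pairs by $[0,1]$, and let $(\bar X,\bar S)$ be its midpoint. Then $S\preceq2\bar S$ and $-2\bar X\preceq\dot X\preceq2\bar X$ on the segment. Since $\phi^T\bar X\phi\le n$,

$$\|S^{1/2}\dot X\phi\|\le\sqrt2\,\|\bar S^{1/2}\dot X\phi\|\le2\sqrt{2n}\ \omega_1(\bar X,\bar S).\tag{5.2}$$

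This gives a first consequence, with no assumption on directions or step sizes.

**Corollary 5.1.** *Let $\beta\ge1$. Suppose that each point of a polygonal path of pairs from $\nu\ge\lambda$ to $\nu\le\lambda/2$ satisfies $\|V-E\|\le\beta$ for some $\mu$. Then the path has $\Omega(\sqrt n/\beta)$ segments.*

*Proof.* Rescaling $v$ to have norm $\sqrt n$ moves it by at most $\beta$, so $\sigma\le2\beta$. By (5.2) and $\|\dot X\|\le2n$, each segment of the subpath contributes $O(\beta)$ to (5.1). □

For a step of Algorithm 1 with midpoint $(\bar X,\bar S)$, define its *progress* by

$$r=\frac1n\min\big\{\sqrt2\,\|\bar S^{1/2}\alpha\Delta X\phi\|,\ \sqrt n\,\|\alpha\Delta X\|\big\}.\tag{5.3}$$

**Lemma 5.3.** *If $\alpha_0=\alpha_0(\gamma,\eta,K)$ is small enough, then under the assumptions of Lemma 4.1 the steps of the initial phase satisfy $\sum r\ge c_2\sqrt n/2$.*

*Proof.* By Lemma 4.1, Lemma 5.2 applies and the second term of (5.1) is $O(1+\sqrt{\alpha_0n})$. Choose $\alpha_0$ so that this is at most $c_2\sqrt n/2$ for large $n$. The first term is at most $\sum r$ by (5.2). □

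## 6. Iteration Complexity

Our first bound is uniform in the parameter of the kernel.

**Theorem 6.1.** *Let $G$ be any input in $\mathcal G(\gamma,\eta)$, and let $p\ge1$ be arbitrary, possibly depending on $n$. Run Algorithm 1 under (4.3) and (4.4) with admissible steps. Then, for large $n$, the initial phase has*

$$N\ge c\sqrt n$$

*steps, where $c=c(\gamma,\eta,K)>0$.*

*Proof.* By (5.2) and Lemma 4.1(ii), every step has $r=O(1)$. Apply Lemma 5.3. □

We say that $G$ has *$k$ sectors* if the indices can be divided into $k$ classes so that $G_{ij}$, for $i\ne j$, depends only on the classes of $i$ and $j$. A pair is *invariant* if it is fixed by all permutations within the sectors. Both starting pairs mentioned after (4.4) are invariant.

**Theorem 6.2.** *Fix $p\ge1$. Let $G$ be any input in $\mathcal G(\gamma,\eta)$ with $k$ sectors. Run Algorithm 1 under (4.3) and (4.4), from an invariant pair, with admissible steps. Then, for large $n$, the initial phase has*

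$$N\ge c\,(n/k)^{\frac{2p+1}{4p}}$$

*steps, where $c=c(\gamma,\eta,K,p)>0$.*

*Proof.* In this proof constants may also depend on $p$. Put $q=2p\ge2$. Since $-t^q\psi'(t)\to4(2/\pi)^q$ as $t\to0$,

$$-\psi'(t)=O(t^{-q})\ \text{ on }(0,1],\qquad -\psi'(t)=\Omega(t^{-q})\ \text{ on }(0,\tfrac12].\tag{6.1}$$

Let $\ell=\frac12(k/n)^{1/(2q)}$, and suppose that

$$N\le\kappa^2\ell^{-q-1}\tag{6.2}$$

for some $\kappa\in(0,1]$. We show that $\sum r=O(\kappa\sqrt n)$. For a small constant $\kappa$ this contradicts Lemma 5.3, and the theorem follows.

*Steps with $v_n<\ell$.* By (S2) and (6.1), each has $\alpha=O(\ell^{q+1})$. Their step sizes therefore sum to $O(\kappa^2)$. By (5.3), (4.5) and Lemma 4.1(i), their total progress is

$$O\Big(\sum\alpha\delta\Big)=O\Big(\big(\textstyle\sum\alpha\big)^{1/2}\big(\sum\alpha\delta^2\big)^{1/2}\Big)=O(\kappa\sqrt n),\tag{6.3}$$

where the sums run over these steps.

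*Reduction to $k$ dimensions.* Let $F$ be the space of vectors that are constant on each sector. Since (4.2) has a unique solution, all iterates and directions are invariant. So $D,V,D_X,D_S$ map $F$ to itself. Write $\mathrm{Tr}_F$ for the trace of a restriction to $F$.

A transposition within a sector maps $\phi$ to $\pm\phi$, as $\lambda$ is simple. The minus sign would force $\phi$ to have only two nonzero entries, contrary to (3.1). Hence $\phi\in F$.

Put $T=\mathrm{Tr}_F(M(\alpha D_X)^2)\ge0$ and $z=D\phi\in F$. We have $\bar S=\sqrt\mu D^{-1}MD^{-1}$ and $\sqrt\mu\,v_n\|z\|^2\le\phi^TX\phi\le n$. Thus

$$r^2\le\frac{2\mu^{3/2}}{n^2}\|M^{1/2}\alpha D_Xz\|^2\le\frac{2\mu T}{nv_n}=O(T/v_n).\tag{6.4}$$

*The sum of $T$ over all steps.* Since $\alpha D_X=H+(M-V)$, Lemma 2.2(ii) applied on $F$ gives

$$\begin{aligned}T&\le2\mathrm{Tr}_F(MH^2)+2\mathrm{Tr}_F\big(M(M-V)^2\big)\\&\le16\big(\mathrm{Tr}_FV^3-\mathrm{Tr}_FV_+^3\big)+\mathrm{Tr}_F\big(16(M^3-V^3)+2M(M-V)^2\big).\end{aligned}\tag{6.5}$$

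Let $t$ be an eigenvalue of $V$ on $F$, and let $m=t-\frac\alpha2\psi'(t)$ be the corresponding eigenvalue of $M$. Since $0<m\le(1+K/2)t$, it contributes $O(t^2|m-t|)$ to the last trace. There are three cases.

- If $t\le\ell$, the contribution is $O(\ell^3)$.
- If $\ell<t\le1$, it is $O(\alpha t^{2-q})=O(\alpha\ell^{2-q})$, by (6.1) and $q\ge2$.
- If $t>1$, it is $O(\alpha)=O(\alpha\ell^{2-q})$, by Lemma 4.1(ii).

The first term on the last line of (6.5) telescopes within each outer iteration, and $\mathrm{Tr}_FV^3=O(k)$. Using $\sum\alpha=O(1)$ and (6.2), we obtain

$$\sum T=O\big(k(1+N\ell^3+\ell^{2-q})\big)=O(k\ell^{2-q}).$$

*Steps with $v_n\ge\ell$.* By (6.4), (6.2) and the Cauchy–Schwarz inequality, their total progress is

$$O\Big(\sqrt{Nk\ell^{1-q}}\Big)=O\big(\kappa\sqrt k\,\ell^{-q}\big)=O(\kappa\sqrt n).$$

Together with (6.3), this gives $\sum r=O(\kappa\sqrt n)$, as required. □

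The default step is admissible and achieves (1.1) by [12, Theorem 6.1]. So, for fixed $p$ and bounded $k$, the least number of steps in the initial phase over all admissible rules is

$$\Theta\left(n^{\frac{2p+1}{4p}}\right)$$

on every input covered by Theorem 6.2. On every input covered by Theorem 6.1, no choice of $p$ and admissible steps improves the bound $O(\sqrt n\log n)$ for this phase by more than a factor of order $\log n$.

## 7. Examples

**Example 7.1** (Sector models). Fix $k\ge2$ and a symmetric $k\times k$ matrix $B$ with entries in $[-1,1]$. For $n$ divisible by $k$, replace each entry of $B$ by a constant block of order $n/k$, and reset the diagonal to $1$.

Suppose that $\lambda_1(B)$ is positive and simple, and that its eigenvector is not a multiple of a vector in $\{0,\pm1\}^k$. Before the diagonal is reset, the normalized gap and the spread are positive and do not depend on $n$. By Lemma 3.1, the resulting inputs lie in a fixed class $\mathcal G(\gamma,\eta)$ for large $n$.

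Matrices $B$ with a multiple eigenvalue, or with an eigenvector in $\{0,\pm1\}^k$, form a null set. So Theorem 6.2 applies to almost every $B$ with a positive eigenvalue. One instance has two equal sectors with internal correlations $0.6$ and $0.2$ and cross correlation $0.5$.

**Example 7.2** (One-factor models with errors). Let $b\in[-1,1]^n$ satisfy $\|b\|^2\ge\gamma n$ and $\mathrm{sp}(b/\|b\|)\ge\eta$. By Lemma 3.1, Theorem 6.1 applies to every input within spectral distance $\rho n$ of $bb^T$. In particular, a sufficiently small constant fraction of the correlations may be replaced by arbitrary values in $[-1,1]$.

A single sector has a large spectral gap but zero spread. It shows that the condition on the spread cannot be dropped, and that admissibility alone does not make the algorithm slow.

**Proposition 7.1.** *Fix $p\ge1$, $0<\gamma<1$ and any $\alpha_0\in(0,1]$. Let $G=(1-\gamma)E+\gamma\mathbf 1\mathbf 1^T$, assume (4.3), and start at the $\mu^0$-center. For large $n$, some admissible rule completes the initial phase in $O(\log^2n)$ steps.*

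*Proof.* The matrices $X,S,V$ have eigenvalues $x,s,v$ on $\mathbf 1$ and $x_0,s_0,v_0$ on $\mathbf 1^\perp$. Initially $v=v_0=1$ and $x\ge1$, and always $x<n$. Put $\xi=\Delta x/x$ and $g=\psi'(v)/v\le1$, and define $\xi_0,g_0$ in the same way. System (4.2) gives

$$\Big(s+x+\frac{(s_0+x_0)x}{(n-1)x_0}\Big)\xi=s_0g_0-sg,\qquad v_+^2=v^2(1+\alpha\xi)(1-\alpha\xi-\alpha g),\tag{7.1}$$

and the analogous update for $v_0$. Choose

$$\alpha=\frac1{(1+|\xi|)\log n}.$$

Parts (i) and (ii) of Lemma 4.1 do not use the spread, and they hold as long as the steps are admissible. Let $C$ be the bound on $\sum\alpha$ from part (i). We show by induction that the steps are admissible, that $v_0\ge1$, and that $v\ge e^{-3-2C}$. Barrier updates preserve both inequalities.

Under these inequalities, $\Psi>\tau$ implies $v_0\ge1+\Omega(1)$ and $\delta^2=\Theta(n)$. From $\|D_X\|\le2\delta$ we get $\xi_0=O(1)$ and $\xi=O(\sqrt n)$. All relative changes in the step are $O(1/\log n)$. So the step is feasible, satisfies (S2) and (S3), and keeps $v_0\ge1$. It changes $v_0$ by $-\frac\alpha2\psi'(v_0)+O(\alpha^2)$ and $v$ by $O(\alpha\sqrt n)$. Hence $\Psi$ decreases by $(2+o(1))\alpha\delta^2$, which gives (S1).

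By (7.1), $\xi\ge-1$. Since $\sum\log(1+\alpha\xi)\le\log n$, it follows that

$$\sum\alpha(1+|\xi|)\le2\log n+6C .$$

Each term equals $1/\log n$, so at most $3\log^2n$ steps have been taken. Each multiplies $v^2$ by at least $1-\log^{-2}n-2\alpha$. Therefore $v^2\ge e^{-6-4C}$, which closes the induction and proves the bound. □

## 8. Conclusion

For admissible steps and nearly central starting points, the exponent $(2p+1)/(4p)$ of [12] cannot be lowered for any fixed $p\ge1$, even on a nearest correlation matrix problem with two sectors. If $p$ may grow with $n$, at most a factor $\log n$ can be gained in the initial phase. The latter holds throughout a class of inputs that is stable under perturbation and comes close to every input.

The bounds are asymptotic, and their constants are small. They concern a bounded number of barrier updates, so they do not address the factor $\log(n/\epsilon)$ in the total complexity. They cover exact line search only when its steps are admissible. We do not know whether (S3) can be removed, or whether the exponent of Theorem 6.2 persists without sector structure.
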